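# Ensemble Distillation at the Optimal Rate, Without Discarding a Student

Claude

*Autonomous unpublished manuscript*

## Abstract

In progressive ensemble distillation, a booster calls a weak learner $T$ times and approximates a teacher by the plain average of the $T$ students it receives. On $N$ examples with $L$ labels, Dennis et al. bound the maximum error by $O(\sqrt{\ln N/T})$. We give a booster for the same protocol whose error is at most a constant times
$$\min\Big\{1,\ \sqrt{\ln(e+D)/T},\ \sqrt{NL}/T\Big\},\qquad D=\min\{N,\,NL/T\}.$$
This is optimal for all $N\ge2$, $L$ and $T$, even among methods that know the whole student class. For large $D$ we obtain the bound $(\sqrt2+o(1))\sqrt{\ln D/T}$. The constant $\sqrt2$ is optimal when $L$ is fixed and $\ln N\ll T\ll N$.

## 1 Introduction

Progressive ensemble distillation replaces a large teacher $g$ by an average of small students. The algorithm B-DISTIL of Dennis, Shetty, Sevekari, Koishida and Smith [1] trains one student per round on reweighted data and keeps all of them. Their main theorem bounds the error of the average by $O(\sqrt{\ln N/T})$.

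Discrepancy theory shows that better averages exist [4, 5, 6]. These constructions first find an accurate mixture, then sparsify it, discarding students along the way. In the protocol of [1], every call contributes a student to the output, including the calls spent searching for the mixture.

We show that this restriction costs nothing in the rate. The queries can be chosen so that an arbitrarily small reweighting of the answers makes them nearly cancel. Repeating a small fraction of the queries then realizes those weights. Our contributions are as follows.

- We improve the rate of [1] from $T^{-1/2}$ to $O(\sqrt{NL}/T)$, with one call per round, all students kept, and uniform averaging. There is no logarithmic factor, and the constant does not depend on the student class.
- For ensembles smaller than the data, we prove the bound $(\sqrt2+o(1))\sqrt{\ln(NL/T)/T}$. We know of no earlier proof of this leading constant, even as an existence statement.
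- We prove matching lower bounds. In particular, the dependence on $L$ is unavoidable, although the weak learner must succeed on every label separately.

## 2 Background and Related Work

**Boosting.** The bound of [1] is the multiplicative weights guarantee [2], which was applied to function approximation in [3]. SparsiBoost [6] reaches the order $\sqrt{\ln(2+N/T)/T}$ for margins with $T$ weighted hypotheses. It trains about $T\ln N/\ln(2+N/T)$ hypotheses and discards the excess.

**Sparse averages.** Suppose a point is given as a mixture of vectors in $[-1,1]^n$. Building on Spencer's theorem [7], Dadush et al. [4] approximate it by an average of $T$ of them within $O(\sqrt n/T)$. Reis and Rothvoss [5] obtain $O(\sqrt{\ln(2n/T)/T})$ for $T\le n$. The orders of magnitude in our upper bound were therefore known when the mixture is available in advance. We apply these results to a small fraction of our ensemble. Our lower bounds refine the random matrix arguments of [6, 8, 9].

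**Fast rates when every answer is kept.** Herding converges at rate $1/T$, with a constant that depends on how deep the target lies in the convex hull [10]. Greedy balancing of a finite set of vectors also stays bounded, with a constant that depends on the set [11]. Our problem is related to contextual recommendation, where Gollapudi et al. [12] prove regret $O(n\log T)$. We recall recent announcements of horizon-free Euclidean bounds for that problem. We do not use them and claim no priority on it.

**Techniques.** We re-optimize all weights at each step, as in totally corrective boosting [13]. Quadratic penalties anchored at past iterates come from McMahan and Streeter [14]. Counting costly steps by a determinant is familiar from the second-order perceptron [15]. We also use the hyperbolic cosine potential [16] and the freezing of large coordinates [17].

## 3 Ensemble Distillation with R-DISTIL

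### 3.1 Problem Formulation

Fix examples $x_1,\dots,x_N$, a teacher $g$ with values in $\mathbb R^L$, and a class $\mathcal F$ with $\|f-g\|_\infty\le G_\infty$ for all $f\in\mathcal F$. The norm is the maximum over the $n=NL$ pairs of an example and a label.

A *query* is a pair of nonnegative $N\times L$ matrices $K^+,K^-$ such that each column of $K^++K^-$ sums to one. The weak learner answers with some $f\in\mathcal F$ satisfying
$$\sum_i\big(K^+(i,j)-K^-(i,j)\big)\big(f(x_i)-g(x_i)\big)_j\ge0\qquad\text{for all }j.\tag{1}$$
This is Definition 1 of [1] with equality allowed, which is necessary when $K^+=K^-$. As in [1], we assume that the weak learner always succeeds. A repeated query receives the same answer, which caching ensures. A *booster* makes $T$ queries and outputs the average $F_T=\frac1T\sum_tf_t$ of all the answers.

We compare with the theorem proved in the appendix of [1], which uses only (1). The main text of [1] states it under a much stronger entrywise sign condition. Under that condition each residual opposes the running sum in every entry, and the error $G_\infty/T$ is immediate.

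Write $v=(f-g)/G_\infty\in[-1,1]^n$ for the residual of $f$. To *query* $p\in\mathbb R^n$, take $K^-$ and $K^+$ to be the positive and negative parts of $p$, normalized by column. Zero columns are filled arbitrarily. The answer satisfies $\sum_ip_{ij}v_{ij}\le0$ for each $j$, and hence $\langle p,v\rangle\le0$.

### 3.2 R-DISTIL Algorithm

Fix $\delta\in(0,1/8]$. An *$A$-balancing rule* chooses queries so that, after each answer $v_k$, it holds weights $z\in[1-\delta,1+\delta]^k$ with $\|\sum_{a\le k}z_av_a\|_\infty\le A$.

> **Algorithm 1 (R-DISTIL).**
> 1. Run a balancing rule until the first $k$ with $\sum_az_a\ge(1-\delta)T$.
> 2. Round the excess weights $z_a/(1-\delta)-1$ to a multiset of $T-k$ earlier students (Lemma 6).
> 3. Repeat the corresponding queries and return the average of all $T$ answers.

### 3.3 Choosing the Queries

Our balancing rules are built from a *ratchet*. Its inputs are a dimension $d$, an integer $r\ge1$, and a vector $\pi\in\mathbb R^d_{\ge0}$ with $\|\pi\|_1\le1$. Its variables are the weights $z_a$ and the coordinates $u_i$ of $u=\sum_az_av_a$.

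A *spring* on a variable $y$ is a term $s(y-c)^2$, with stiffness $s$ and anchor $c$. The *energy* $E(z)$ is $\sum_i\pi_iu_i^2$ plus the sum of all springs. Every variable has an integer level and starts with one spring. When its distance from its latest anchor equals the *reach* of its level, it is *promoted*: its level rises by one, and it receives a spring of the new level, anchored at its current value. Springs are never removed.

Let $M$ be a large power of $4$ that depends only on $\delta$, and let $Q=2^{1/\delta}$. Put $q_\ell=r16^{-\ell}$ for $\ell\ge0$ and $q_\ell=rQ^{-\ell}$ for $\ell<0$. The springs are as follows.

| Variable | First level | First anchor | Stiffness at level $\ell$ | Reach at level $\ell$ |
|---|---|---|---|---|
| $u_i$ | $\max\{\ell:q_\ell\ge i\}$ | $0$ | $w_\ell=4^\ell/(M^2q_\ell)$ | $b_\ell=2^{1-\ell}M\sqrt{Qr}$ |
| $z_a$ | $-a$ | $1$ | $\mu_\ell=4^\ell2^{\lvert\ell\rvert}/M$ | $\tau_\ell=\delta2^{-\lvert\ell\rvert/4}/12$ |

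> **Algorithm 2 (step $k$ of the ratchet).**
> 1. Query the gradient $p$, with respect to $u$, of $\sum_i\pi_iu_i^2$ plus the springs on the $u_i$. Receive $v_k$.
> 2. Move $z_k$ continuously from $0$ to $1$.
> 3. Attach the first spring of $z_k$. Move $z_k$ in the direction of decreasing energy until the derivative vanishes.
>
> During both motions, keep $z_1,\dots,z_{k-1}$ at the minimizer of $E$ given $z_k$, and promote variables as required.

## 4 Theoretical Analysis

Throughout, $C$ and $c$ are positive absolute constants unless a subscript shows a dependence. Let
$$D=\min\Big\{N,\frac{NL}T\Big\},\qquad \rho=\min\Big\{1,\ \sqrt{\frac{\ln(e+D)}T},\ \frac{\sqrt{NL}}T\Big\}.$$

**Theorem 1 (Convergence).**

(a) For all $N,L,T$ there is a booster with $\|F_T-g\|_\infty\le CG_\infty\rho$.

(b) For every $\varepsilon>0$, if $D\ge C_\varepsilon$, there is a booster with
$$\|F_T-g\|_\infty\le(\sqrt2+\varepsilon)\,G_\infty\sqrt{\frac{\ln D}T}.$$

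A new algorithm is needed for this. Take $N=2$ and $L=1$, and let the residuals range over the unit circle. For any query $p$ and running sum $S$, some unit vector $v$ has $\langle p,v\rangle\le0\le\langle S,v\rangle$. Answering with $v$ increases $\|S\|_2^2$ by at least one. The query of B-DISTIL determines $S$, so it never repeats, and these answers define a valid weak learner. Thus B-DISTIL has error at least $G_\infty/\sqrt{2T}$ for every learning rate $\eta>0$, whereas Theorem 1 gives $O(G_\infty/T)$.

If nearly uniform weights are acceptable, neither repetition nor knowledge of $T$ is needed.

**Theorem 2 (All rounds at once).** Let $\delta\in(0,1/8]$. There is a deterministic query rule such that, for any answers satisfying (1) and at every round $T$, it holds weights $z_1,\dots,z_T\in[1-\delta,1+\delta]$ with
$$\Big\|\frac{\sum_tz_tf_t}{\sum_tz_t}-g\Big\|_\infty\le C_\delta G_\infty\frac{\sqrt{NL}}T.$$

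The proofs are in the appendix, and rest on the following mechanism. Two springs with different anchors cannot both relax, so bounded energy allows few stiff variables. A step raises the energy by at most the cost of cancelling its answer with earlier answers. A determinant shows that few steps are costly when few variables are stiff. Together these facts keep the energy bounded forever.

**Theorem 3 (Optimality).** In each case below there is a class that can answer every query as in (1), and for which every average $F$ of $T$ students, with repetitions allowed, satisfies the stated bound.

(a) For all $N\ge2$, $L$ and $T$: $\ \|F-g\|_\infty\ge cG_\infty\rho$.

(b) For $C_\varepsilon\ln N\le T\le N/C_\varepsilon$: $\ \|F-g\|_\infty\ge(\sqrt2-\varepsilon)G_\infty\sqrt{\ln(N/T)/T}$.

For fixed $L$ and $\ln N\ll T\ll N$, the minimax error is therefore
$$(1+o(1))\,G_\infty\sqrt{2\ln(N/T)/T}.$$

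## 5 Limitations and Future Work

Like the theorem of [1], Theorem 1 concerns a horizon chosen in advance. Theorem 2 covers every prefix, but its weights depend on the prefix length. The leading constant is determined for $\ln N\ll T\ll N$ and $\ln L=o(\ln(N/T))$; elsewhere we claim only the order. The constants in the ratchet are large, and we report no experiments.

## A Analysis of the Ratchet

**Lemma 4 (Few steps are costly).** Let $v_1,\dots,v_K\in[-1,1]^d$, let $W_i\ge\bar W_i>0$ with $\sum_i\bar W_i\le\theta$, and let $\nu_a\ge0$. Define
$$\kappa_k=\min_{y\in\mathbb R^{k-1}}\ \sum_iW_i\Big(v_k+\sum_{a<k}y_av_a\Big)_i^2+\sum_{a<k}\nu_ay_a^2 .$$
Then for all $\mu,\Delta>0$,
$$\#\{k:\kappa_k>\theta+\Delta\}\le\#\{a:\nu_a>\mu\}+\frac{\mu+\theta+\Delta}{\Delta}\sum_i\ln\frac{W_i}{\bar W_i}.$$

*Proof.* Let $I$ be the set of $k$ with $\kappa_k>\theta+\Delta$ and $\nu_k\le\mu$. Let $V$ have columns $v_k$, $k\in I$, and put
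$$B=\mu\,\mathrm{Id}+V^\top\mathrm{diag}(W)V,\qquad \bar B=\mu\,\mathrm{Id}+V^\top\mathrm{diag}(\bar W)V.$$

The Cholesky pivot of $B$ at $k$ is the minimum of $y^\top By$ subject to $y_k=1$ and $y_a=0$ for $a>k$. It is at least $\mu+\kappa_k$, so $\det B\ge(\mu+\theta+\Delta)^{|I|}$. Hadamard's inequality gives $\det\bar B\le(\mu+\theta)^{|I|}$.

Pass from $\bar B$ to $B$ by raising one $\bar W_i$ to $W_i$ at a time. If $h^\top$ is row $i$ of $V$, the current matrix $B'$ satisfies $B'\succeq\bar W_ihh^\top$. Its determinant is therefore multiplied by
$$1+(W_i-\bar W_i)\,h^\top B'^{-1}h\le W_i/\bar W_i.$$
Hence
$$\sum_i\ln\frac{W_i}{\bar W_i}\ge|I|\ln\frac{\mu+\theta+\Delta}{\mu+\theta}\ge\frac{|I|\,\Delta}{\mu+\theta+\Delta}.\qquad\square$$

**Proposition 5.** Suppose that either (A) $\pi=0$ and $r=d$, or (B) at most $r$ steps are taken. For any answers $v_k\in[-1,1]^d$ with $\langle p,v_k\rangle\le0$, Algorithm 2 is well defined, and after every step
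$$|z_a-1|\le\delta,\qquad\sum_i\pi_iu_i^2\le(1+\delta)r,\qquad|u_i|\le C_\delta\sqrt r\,\min\{(i/r)^{1/4},(i/r)^\delta\}.$$

*Proof.* **Counting levels.** Consider a moment at which $E\le2r$. Two springs with stiffness at least $s$ and anchors at distance $t$ hold energy at least $st^2/2$.

The number of coordinates promoted into level $\ell$ is therefore at most $4r/(w_{\ell-1}b_{\ell-1}^2)=q_{\ell-1}/Q\le q_\ell$. At most $q_\ell$ coordinates start at level $\ell$ or higher. Applying the same reasoning to the weights, we get
$$\#\{u_i\text{ of level}\ge\ell\}\le2q_\ell,\qquad\#\{z_a\text{ of level}>\ell\}\le(-\ell)_++\frac{4r}{\mu_\ell\tau_\ell^2}.\tag{2}$$
Both bounds tend to zero as $\ell\to\infty$. So a step contains only finitely many promotions while $E\le2r$.

**The motion.** Between promotions, $E$ is a quadratic that is strictly convex in $z_1,\dots,z_{k-1}$. Its minimizer given $z_k$ is thus affine in $z_k$. A new spring has zero value and zero gradient when it is attached. It changes neither the minimizer, nor the energy, nor the derivative of the energy along the motion. All variables therefore move continuously. In line 3 the energy is strictly convex in $z_k$ as well, so that motion ends.

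**The energy stays below $(1+\delta)r$.** Suppose that it first reaches this value during step $K$. At that moment, let $W_i$ be $\pi_i$ plus the total stiffness on $u_i$, and let $\nu_a$ be the total stiffness on $z_a$. Define $\kappa_k$ as in Lemma 4.

Let $e(s)$ be the energy when $z_k=s$ in line 2 of a step $k\le K$. This function is $C^1$ and piecewise quadratic. Since the earlier weights are optimal, $e'(0)=\langle p,v_k\rangle\le0$. On each piece, $e''/2$ is the minimum that defines $\kappa_k$, computed with the stiffnesses then in force. Stiffnesses only increase, so $e''\le2\kappa_k$. Line 3 lowers the energy. Writing $\beta=\|\pi\|_1$, and noting that $\beta K\le r$ in both cases, we obtain
$$(1+\delta)r\le\sum_{k\le K}\kappa_k\le r+\sum_{k\le K}(\kappa_k-\beta)_+ .\tag{3}$$

For $j\in\mathbb Z$ put
$$\Delta_j=6\cdot4^j/M^2,\qquad m_j=\#\{k:\kappa_k>\beta+2\Delta_j\}.$$
Every positive number lies in some interval $(2\Delta_j,8\Delta_j]$. So the last sum in (3) is at most $8\sum_j\Delta_jm_j$.

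Fix $j$ and set $\bar W_i=\pi_i+\min\{W_i-\pi_i,\,w_j\}$. We have $64\le w_{\ell+1}/w_\ell\le4Q$, so a coordinate of level $\ell$ has $W_i-\pi_i\le2w_\ell$. By (2),
$$\sum_i\bar W_i\le\beta+\sum_{\ell\le j}4q_\ell w_\ell\le\beta+\Delta_j.$$
The ratio $W_i/\bar W_i$ equals $1$ at levels below $j$, and is at most $(4Q)^{\ell-j+1}$ at a level $\ell\ge j$. Therefore
$$\Gamma_j:=\sum_i\ln\frac{W_i}{\bar W_i}\le\ln(4Q)\sum_{\ell\ge j}\min\{d,2q_\ell\}.$$
This gives $\Gamma_j\le C_\delta r16^{-j}$ for $j\ge0$. In case (A) it also gives $\Gamma_j\le C_\delta r(1+|j|)$ for $j<0$. In this part of the proof, $C_\delta$ does not depend on $M$.

Since $\mu_{\ell+1}\ge2\mu_\ell$, a weight of level at most $j$ has $\nu_a\le2\mu_j$. Apply Lemma 4 with $\theta=\beta+\Delta_j$, $\Delta=\Delta_j$ and $\mu=2\mu_j$. Using (2) and $\Delta_j\le6\mu_j$, we find
$$\Delta_jm_j\le\frac{6\cdot4^j(-j)_+}{M^2}+\frac{3456\,r\,2^{-|j|/2}}{M\delta^2}+(14\mu_j+\beta)\Gamma_j.\tag{4}$$

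- In case (A), $\beta=0$ and $\mu_j\Gamma_j\le C_\delta r(1+|j|)2^{-|j|}/M$. So (4), summed over all $j$, is at most $C_\delta r/M$.
- In case (B), use $m_j\le r$ for $j<\log_4M$. These terms total at most $2r/M$. The sum of (4) over $j\ge\log_4M$ is at most $C_\delta r/M$.

For $M$ large in terms of $\delta$, we get $8\sum_j\Delta_jm_j\le\delta r/2$. This contradicts (3).

**Conclusion.** The bound on $\sum_i\pi_iu_i^2$ follows from the energy bound. A variable differs from its first anchor by at most the sum of its reaches, so $|z_a-1|\le\sum_\ell\tau_\ell\le\delta$.

Finally, let $h(s)=\min\{s^{1/4},s^\delta\}$, so that $h(q_\ell/r)=2^{-\ell}$. If $u_i$ starts at level $\ell$, then $q_{\ell+1}<i$. Hence $|u_i|\le2b_\ell\le8M\sqrt{Qr}\,h(i/r)$. $\square$

## B Proofs of Main Theorems

### B.1 Upper bounds

*Proof of Theorem 2.* Apply case (A) of Proposition 5 with $d=r=n$. This is a $C_\delta\sqrt n$-balancing rule, and $\sum_tz_t\ge(1-\delta)T$. $\square$

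Put $\psi(0)=0$, $\psi(m)=\sqrt{m\ln(en/m)}$ for $0<m\le n$, and $\psi(m)=\sqrt n$ for $m\ge n$. This function is nondecreasing. We use the following known result.

**Approximate Carathéodory theorem** ([5, Corollary 5] for $m\le n$; [4] with [7] for $m\ge n$). *If $X\subset[-1,1]^n$, $y\in\operatorname{conv}X$ and $m\in\mathbb N$, then some $m$ elements of $X$, with repetition, have a sum within $C\psi(m)$ of $my$ in $\ell_\infty$.*

**Lemma 6.** Given a rule that is $A$-balancing for $T$ steps, Algorithm 1 can be carried out so that its $T$ answers satisfy
$$\Big\|\sum_tv_t\Big\|_\infty\le\frac A{1-\delta}+2+C\psi(3\delta T).$$

*Proof.* Divide all weights by $1-\delta$, so that they lie in $[1,1+3\delta]$. The first step $k$ with total weight at least $T$ satisfies $0\le T-k\le3\delta T$.

Pad the weight vector of step $k-1$ with a zero. Take the convex combination $z$ of it and the weight vector of step $k$ that has total exactly $T$. Then $\|\sum_az_av_a\|_\infty\le A/(1-\delta)$, and $z_a\ge1$ for $a<k$.

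If $z_k<1$, the other weights exceed $1$ by $T-k+1-z_k$ in total. Transfer $1-z_k$ of this excess to $z_k$. This changes the weighted sum by at most $2$.

The numbers $z_a-1$ are now nonnegative with total $T-k$. By the theorem above, some $T-k$ of the $v_a$ have a sum within $C\psi(T-k)$ of $\sum_a(z_a-1)v_a$. Repeat their queries. $\square$

We also need the classical bound. Let $S$ be the running sum, and query $p_{ij}=\sinh(\eta S_{ij})$. For $|v|\le1$, convexity gives
$$\cosh(\eta(s+v))\le\cosh(\eta s)\cosh\eta+v\sinh(\eta s)\sinh\eta.$$
After $T$ rounds, each label $j$ therefore has $\sum_i\cosh(\eta S_{ij})\le Ne^{T\eta^2/2}$. Optimizing $\eta$ yields
$$\|S\|_\infty\le\sqrt{2T\ln2N}.\tag{5}$$

*Proof of Theorem 1(b).* If $D=N$, use (5). Otherwise $D=n/T$. Fix $\delta\le1/8$, take $D$ large in terms of $\delta$, and set
$$J=\lceil D^{4\delta}\rceil,\qquad\Lambda=\ln(2DJ^3)\le(1+13\delta)\ln D,\qquad\eta=\sqrt{2\Lambda/T}.$$
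If $T\le J^3$, then $\ln2N\le\Lambda$, and (5) suffices for small $\delta$. So assume $T>J^3$, and put $r=\lceil T/J\rceil$. Then $r\ge J^2$ and $rJ\le(1+\delta)T$.

We build a balancing rule from at most $J$ blocks of $r$ steps. Each block runs a new ratchet, and its weights become final when the block ends. Let $S\in\mathbb R^n$ be the weighted sum over the completed blocks. At the end of a block, every coordinate with $|S_i|\ge R$ is permanently *frozen*; the threshold $R$ is chosen below. Let $H$ be the frozen set, and put
$$\Phi=\sum_{i\le n}\cosh(\eta\tilde S_i).$$
Here $\tilde S_i=S_i$ for $i\notin H$, and $\tilde S_i$ is the value at the time of freezing for $i\in H$. We maintain the invariant $|H|\le r/J^2$.

At the start of a block, put $\pi_i=\cosh(\eta S_i)/\Phi$ and $\sigma_i=\sinh(\eta S_i)/\Phi$ for $i\notin H$, and $\pi_i=\sigma_i=0$ for $i\in H$. Extend each residual $v$ by the coordinate $\langle\sigma,v\rangle\in[-1,1]$, on which $\pi$ is zero. A query in the extended space is still a linear functional of $v$, so it can be submitted.

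List the extra coordinate first, then $H$, then the remaining coordinates. The first two groups have indices at most $2r/J^2$. By case (B) of Proposition 5, there is $C_1=C_1(\delta)$ such that the weighted sum $u$ of the block satisfies, after each step,
$$|\langle\sigma,u\rangle|\le\frac{C_1\sqrt T}J,\qquad\max_{i\in H}|u_i|\le\frac{C_1\sqrt T}J,\qquad\sum_i\pi_iu_i^2\le(1+\delta)r,$$
and also $\|u\|_\infty\le C_1\sqrt{T/J}\,(DJ)^\delta$. For large $D$, the last bound gives
$$\eta\|u\|_\infty\le C_1\sqrt{2\Lambda}\,D^{-\delta/2}\le\ln(1+\delta).$$

By Taylor's theorem, $\cosh(s+t)\le\cosh s+t\sinh s+\frac12t^2e^{|t|}\cosh s$. So a block multiplies $\Phi$ by at most
$$1+C_1\eta\sqrt T/J+\tfrac12\eta^2(1+\delta)^2r.$$
After at most $J$ blocks, $\Phi\le n\exp\big(C_1\eta\sqrt T+(1+\delta)^3\Lambda\big)$. Choose
$$R=C_1\sqrt T+\big(1+(1+\delta)^3\big)\Lambda/\eta.$$
Then $|H|\le2\Phi e^{-\eta R}\le2ne^{-\Lambda}=T/J^3\le r/J^2$, which proves the invariant.

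A coordinate exceeds $R$ in absolute value by at most $1/\eta\le\sqrt T$ up to the time it is frozen. Afterwards it moves by at most $C_1\sqrt T$ in total. The rule is therefore $A$-balancing with
$$A=(1+\delta)^3\sqrt{2T\Lambda}+(2C_1+1)\sqrt T.$$
Lemma 6 now bounds $\|\sum_tv_t\|_\infty/\sqrt{T\ln D}$ by
$$\frac{(1+\delta)^3\sqrt{2(1+13\delta)}}{1-\delta}+C\sqrt{3\delta}+o(1),$$
where $o(1)\to0$ as $D\to\infty$ with $\delta$ fixed, uniformly in $T$. Choose $\delta$ small in terms of $\varepsilon$, and then $D$ large. $\square$

*Proof of Theorem 1(a).* The bound $G_\infty$ is trivial. The rule of Theorem 2 with $\delta=1/8$, followed by Lemma 6, gives $CG_\infty\sqrt n/T$.

It remains to obtain $CG_\infty\sqrt{\ln(e+D)/T}$. If $D$ exceeds a sufficiently large constant, use part (b) with $\varepsilon=1$. Otherwise either $N$ is bounded, and (5) applies, or $n/T$ is bounded, and $\sqrt n/T=O(T^{-1/2})$. $\square$

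### B.2 Lower bounds

**Lemma 7.** For $\delta\in(0,1/8]$ there are an integer $k$ and a constant $c_\delta>0$ with the following property. If $1\le\lambda\le\delta\sqrt T$, there is a random vector $h\in[-1,1]^{kT}$ with zero sum such that every $z\in\mathbb Z_{\ge0}^{kT}$ with sum $T$ satisfies
$$\Pr\big[\langle h,z\rangle\ge(1-2\delta)\lambda\sqrt T\big]\ge q:=c_\delta e^{-(1+2\delta)\lambda^2/2}.$$

*Proof.* Put $\beta=\lambda/\sqrt T$ and $k=\lceil96/\delta^2\rceil$. Let $\xi$ be a uniform sign vector, and let $\bar\xi$ be the average of its entries. Set $h=(\xi-\bar\xi\mathbf 1)/(1+\delta)$ if $|\bar\xi|\le\delta\beta$, and $h=0$ otherwise.

Given $z$, let $\Pr'$ be the product measure that gives mean $\beta$ to the signs in the support of $z$ and mean zero to the others. The support has size at most $T$. Three estimates hold under $\Pr'$.

- The variable $X=\langle\xi,z\rangle-\beta T$ is centered. Each biased sign has kurtosis $(1+3\beta^2)/(1-\beta^2)\le3$, so $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality gives $(\mathbb EX_+)^2\ge\mathbb EX^2/12$. By Cauchy–Schwarz, $\Pr'[X\ge0]\ge1/12$.
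- We have $\mathbb E\bar\xi^2\le\beta^2/k^2+1/(kT)\le2\beta^2/k$. Hence $\Pr'[|\bar\xi|>\delta\beta]\le1/48$.
- The log-likelihood ratio $Y=\sum_{a:z_a>0}\ln(1+\beta\xi_a)$ has mean at most $(1+\delta)\lambda^2/2$ and variance at most $2\lambda^2$. Hence $\Pr'[Y>(1+\delta)\lambda^2/2+10\lambda]\le1/48$.

All three favourable events occur with $\Pr'$-probability at least $1/24$. Their uniform probability is then at least $\frac1{24}e^{-(1+\delta)\lambda^2/2-10\lambda}$, which is at least $q$ for a suitable $c_\delta$. When they occur, $\langle h,z\rangle\ge\frac{1-\delta}{1+\delta}\beta T\ge(1-2\delta)\lambda\sqrt T$. $\square$

*Proof of Theorem 3(b).* Take $\lambda^2=2(1-2\delta)\ln(N/T)$. The assumptions on $T$ ensure that $1\le\lambda\le\delta\sqrt T$. Form a matrix from $N$ independent rows distributed as in Lemma 7. Use its columns as the residuals on the first label, with zero residual on the other labels. The columns sum to zero, so every query can be answered.

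There are at most $2^{(k+1)T}$ multisets $z$ of $T$ columns. For each of them, the probability that no row reaches $(1-2\delta)\lambda\sqrt T$ is at most $e^{-Nq}$. For large $N/T$,
$$Nq=c_\delta T(N/T)^{4\delta^2}\ge(k+1)T.$$
A union bound gives a matrix that works for all $z$. Take $\delta$ small in terms of $\varepsilon$. $\square$

With many labels, having the teacher in the convex hull of the students does not imply (1). The next lemma enforces (1) at the cost of one extra example.

**Lemma 8.** Let $U\subset([-1,1]^{N-1})^L$ with $0\in\operatorname{conv}U$. Suppose every sum $\Sigma$ of $T$ elements of $U$ has $\frac1L\sum_j\|\Sigma_j\|_\infty\ge B$. Then some set of residuals in $[-1,1]^{NL}$ answers every query, and every sum of $T$ of its elements has maximum norm at least $B/6$.

*Proof.* Let $\mathcal V$ consist of all $(s_j,y_j)_{j\le L}$, with $s_j\in[-3,3]^{N-1}$ and $y_j\in[-1,1]$, for which some $u\in U$ satisfies
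$$\sum_j\big(y_j+\|s_j-u_j\|_\infty\big)\le0.\tag{6}$$

Take $T$ elements of $\mathcal V$, with sum $(S_j,Y_j)_j$, and let $\Sigma$ be the sum of their witnesses $u$. By (6) and the triangle inequality,
$$LB\le\sum_j\|\Sigma_j\|_\infty\le\sum_j\big(\|S_j\|_\infty-Y_j\big).$$
So their sum has maximum norm at least $B/2$.

Now take a query, and write column $j$ of $K^+-K^-$ as $(a_j,b_j)\in\mathbb R^{N-1}\times\mathbb R$. For each $u\in U$, define $(s_j,y_j)$ as follows.

- If $b_j>\|a_j\|_1$, take $s_j=u_j$ and $y_j=-\langle a_j,u_j\rangle/b_j$.
- If $b_j\le\|a_j\|_1$ and $a_j\ne0$, put $t=\langle a_j,u_j\rangle/\|a_j\|_1$. Take $s_j=u_j+(1-t)\operatorname{sign}(a_j)$ and $y_j=-1$.
- If $a_j=0$ and $b_j\le0$, take $s_j=u_j$ and $y_j=0$.

In each case $\langle a_j,s_j\rangle+b_jy_j\ge0$, which is (1). In each case $y_j+\|s_j-u_j\|_\infty$ is also a linear function of $u$; in the second case it equals $-t$. Since $0\in\operatorname{conv}U$, some $u$ satisfies (6). The set $\mathcal V/3$ has the required properties. $\square$

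*Proof of Theorem 3(a).* By Lemma 8, it suffices to find $U$ with $B\ge cT\rho$. Put $n'=(N-1)L\ge n/2$, and let $D_0$ be a large constant.

**Case 1: $D\ge D_0$ and $T\ge64$.** Apply Lemma 7 with $\delta=1/8$ and $\lambda=\min\{\sqrt{\ln D},\sqrt T/8\}$. Then $q\ge cD^{-5/8}$. Let $U$ consist of the columns of a matrix with $n'$ independent rows, $N-1$ for each label.

Fix a multiset of $T$ columns. The probability that at least half of the labels have no row reaching $\frac34\lambda\sqrt T$ is at most $2^Le^{-n'q/2}$. Since $n=D\max\{L,T\}$, we have $n'q\ge cD^{3/8}\max\{L,T\}$. For large $D_0$, a union bound over the at most $2^{(k+1)T}$ multisets succeeds. This gives $B=\frac38\lambda\sqrt T\ge cT\rho$.

**Case 2: $D<D_0$ or $T<64$.** Here $T\rho\le C\sqrt{\min\{T,n\}}$. We use the sign-matrix form of Kashin's theorem [18]: there is $c_0\in(0,1)$ such that, for $m\le c_0n'$, some $A\in\{\pm1\}^{n'\times m}$ satisfies
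$$\|Ay\|_1\ge c_0n'\|y\|_2\qquad\text{for all }y\in\mathbb R^m.$$
The same holds trivially for $m=1$.

Take $m=\min\{T,\max\{1,\lfloor c_0n'\rfloor\}\}$. Let $A_1,\dots,A_m$ be the columns of $A$, let $A_0=0$, and put $\bar A=\frac1{2T}\sum_{a\ge1}A_a$. The set $U=\{(A_a-\bar A)/2:0\le a\le m\}$ lies in the cube and has $0$ in its convex hull.

A sum of $T$ elements of $U$ equals $\frac12A(z-\frac12\mathbf 1)$ for some $z\in\mathbb Z^m$. Its mean absolute entry is therefore at least $c_0\sqrt m/4$. So we may take $B=c_0\sqrt m/4\ge cT\rho$. $\square$
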